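# Which OOMs Are Context-Free? A Muller–Schupp Theorem for Reversible Models

Claude

*Autonomous unpublished manuscript*

## Executive Summary

Observable Operator Models (*OOM*) go beyond Hidden Markov Models (*HMM*) by allowing negative weights. Weighted Context Free Grammars (*WCFG*) go beyond them by allowing recursion. We ask when recursion can do the work of negative weights.

We consider stationary, strongly irreducible *OOM*s in which each observation can be undone by another, so that the normalized operators form a group. If such an *OOM* is generated by a grammar of any ambiguity, then its group is discrete and virtually free. This remains true when the grammar may err by a polynomial factor. Conversely, these two conditions yield an exact grammar in dimension three, and for dominated models in every dimension. In both cases we therefore know precisely which of these *OOM*s are context-free. None of them is an *HMM*. As an application, we give an explicit family $p_t$, $t>0$, that is context-free exactly when $t\ge 2$ or $t=2\cos(\pi/q)$ for an integer $q\ge3$.

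## 1 Description

*OOM*s were separated from *HMM*s by the probability clock, a three-dimensional model built from an irrational rotation (Jaeger, 2000). Djolonga (2011) used the clock to show that unambiguous *WCFG*s do not subsume *OOM*s. He also proved that *OOM*s do not subsume these grammars, and asked about ambiguous ones.

That the clock has no ambiguous grammar either follows from the coefficient asymptotics of Banderier and Drmota (2015). However, this obstruction concerns the eigenvalues of one operator. It is also fragile, since the clock is within a constant factor of a geometric distribution. The larger question remains: *which* *OOM*s are grammars? For *HMM*s the analogous question is answered by the polyhedral cone criterion of Heller (1965). We know of no earlier counterpart for grammars.

We show that for reversible *OOM*s the question is governed by a group. The closest earlier result is the theorem of Muller and Schupp (1983): the words representing the identity of a finitely generated group form a context-free language exactly when the group is *virtually free*, that is, has a free subgroup of finite index. In a related direction, D'Angeli and Rodaro (2026) characterize the virtually free groups among the transition groups of context-free graphs. These results concern sets of words and do not apply here. In our models every word has positive probability, so all the information is in the weights.

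Several ideas in the proofs have earlier sources. Exchanging subtrees within a large family of words is the idea of the interchange lemma (Ogden et al., 1985). Lemma 4.1 is a continuous version of the mixing argument of Gowers (2008). The grammars are built from families of cones like those of Avila et al. (2010) and Bochi et al. (2019). In dimension three these cones resemble the circumscribed polygons of Fock and Goncharov (2007).

Section 2 gives the definitions and states the result. Sections 3 and 4 prove the two necessary conditions, Section 5 constructs the grammars, and Section 6 describes what remains open.

## 2 Theoretical Setting

### 2.1 Reversible OOMs

A *stationary process* over a finite alphabet $\Sigma$ is a function $p:\Sigma^*\to[0,1]$ with $p(\varepsilon)=1$ and $\sum_a p(wa)=\sum_a p(aw)=p(w)$.

**Definition 2.1 (OOM).** *A $d$-dimensional OOM for $p$ consists of a row vector $\sigma$, real $d\times d$ matrices $\tau_a$ and a column vector $\omega$ such that*
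$$p(w)=\sigma\tau_w\omega,\qquad \tau_{a_1\cdots a_n}=\tau_{a_1}\cdots\tau_{a_n}.$$

This is the transpose of the usual convention. All our *OOM*s describe stationary processes and have minimal dimension, so both the vectors $\tau_w\omega$ and the functionals $\sigma\tau_w$ span. It follows that $\tau_\Sigma=\sum_a\tau_a$ fixes $\omega$ and $\sigma$.

**Definition 2.2 (Operator Group).** *An OOM is reversible if for every letter $a$ there is a letter $a^{-1}$ such that $\tau_a\tau_{a^{-1}}$ is a positive multiple of the identity. Put $\chi(w)=|\det\tau_w|^{1/d}$. The value of a word $w$ is $\overline w=\tau_w/\chi(w)$, and the operator group is $\Gamma=\{\overline w: w\in\Sigma^*\}$.*

Thus $p(w)=\chi(w)\varphi(\overline w)$, where $\varphi(g)=\sigma g\omega$. We write $|g|$ for the length of a shortest word with value $g$, and $w^{-1}$ for the formal inverse of a word.

**Definition 2.3 (Strongly Irreducible, Dominated).** *A reversible OOM is strongly irreducible if $d\geq2$ and $\Gamma$ preserves no finite union of non-zero proper subspaces. It is dominated if, for some $C,\delta>0$, the two largest singular values of every $g\in\Gamma$ satisfy $s_2(g)/s_1(g)\le Ce^{-\delta|g|}$.*

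We use two standard consequences of strong irreducibility. Subgroups of finite index act irreducibly, and no orbit of a non-zero vector or functional lies in a finite union of proper subspaces. Domination is also known as the projective Anosov property (Bochi et al., 2019).

### 2.2 Context-Free OOMs

A *WCFG* has positive rule weights. The weight of a derivation tree is the product of the weights of its rules. The weight $f(w)$ of a word is the sum over its trees, which we assume finite.

**Definition 2.4 (Context-Free, Approximation).** *A process $p$ is context-free if $p=f$ for some WCFG. A WCFG approximates $p$ if, for every $\epsilon>0$,*
$$|\log f(w)-\log p(w)|=O(|w|^\epsilon)\qquad(w\in\Sigma^+).$$

*Note.* For $0<\lambda<1$, the function $(1-\lambda)\lambda^{|w|}p(w)$ is a probability distribution on words. By Smith and Johnson (2007), it is generated by a probabilistic context-free grammar exactly when $p$ is context-free.

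**Theorem 2.1 (Main Theorem).** *Consider a reversible, strongly irreducible OOM with process $p$ and operator group $\Gamma$.*

1. *If some WCFG approximates $p$, then $\Gamma$ is discrete and virtually free.*
2. *Suppose that $d=3$ or that the OOM is dominated. If $\Gamma$ is discrete and virtually free, then $p$ is context-free.*
3. *No finite HMM generates $p$.*

Part 3 is immediate from Heller (1965). An *HMM* would give a polyhedral cone that contains $\omega$, is preserved by the operators, and on which $\sigma\geq0$. By minimality this cone contains no line. So $\Gamma$ would permute its finitely many extreme rays, contrary to strong irreducibility.

### 2.3 The Operator Group

From now on the *OOM* is reversible and strongly irreducible. The letters $c$ and $C$ denote positive constants. A matrix is *proximal* if it has a unique eigenvalue of largest modulus and this eigenvalue is simple.

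**Lemma 2.2.**

(a) *The closed convex cone $K$ generated by $\Gamma\omega$ is $\Gamma$-invariant and has interior points, and $\sigma>0$ on $K\setminus\{0\}$. The only scalar matrix in the closure of $\Gamma$ is $1$.*

(b) *$c\|g\|\le\varphi(g)\le C\|g\|$ for all $g\in\Gamma$.*

(c) *For every finite set $H$ of non-scalar matrices there are a proximal $\gamma\in\Gamma$, numbers $\Lambda,\delta>0$, a vector $\xi$ and a functional $\eta$ with $\eta\xi=1$, such that for all $L\geq1$*
$$\gamma^L=\Lambda^L\big(\xi\eta+O(e^{-\delta L})\big),\qquad \|\gamma^{-L}s\gamma^L\|\ge ce^{\delta L}\quad(s\in H).$$

(d) *The Zariski closure of $\Gamma$ has a non-zero semisimple Lie algebra, and $\Gamma$ has exponential growth.*

*Proof.* (a) The cone is invariant by construction and spans by minimality. Each $\sigma\tau_w$ is non-negative on $K$, and $\sigma=\sum_{|w|=n}\sigma\tau_w$. So $u\in K$ and $\sigma u=0$ force $\sigma\tau_wu=0$ for all $w$, whence $u=0$. A scalar matrix of determinant $\pm1$ that preserves $K$ is the identity.

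(b) The upper bound is clear. By minimality, the maximum of $|\sigma\tau_uX\tau_v\omega|$ over suitable finitely many pairs $(u,v)$ is a norm on matrices $X$. Stationarity gives $p(uwv)\le p(w)$, so $p(w)\ge c\|\tau_w\|$.

(c) An irreducible group that preserves a non-zero closed convex cone containing no line has a proximal element (Benoist, 2000). Its square $\gamma$ satisfies the first formula. After conjugating $\gamma$, we may assume that $\xi$ is an eigenvector of no $s\in H$. Then $s\xi$ has a non-zero component in $\ker\eta$, where $\Lambda^L\gamma^{-L}$ expands by at least $ce^{\delta L}$. Since $\gamma^{-L}s\gamma^L\xi=\Lambda^L\gamma^{-L}s\xi$, the second formula follows.

(d) The identity component of the Zariski closure acts irreducibly, so it is reductive. An element of its centre commutes with a power of $\gamma$, hence has a real eigenvector, and is therefore scalar. As determinants are $\pm1$, the centre is finite. Thus the Lie algebra is semisimple and non-zero. In particular $\Gamma$ is not virtually solvable, so it contains a non-abelian free group (Tits, 1972). □

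### 2.4 Typical Derivation Trees

In this subsection and in Sections 3 and 4, we fix a *WCFG* that approximates $p$. We ignore the empty word and put the grammar in Chomsky normal form (Abney et al., 1999). Let $V$ be its set of non-terminals, all of them useful, and $S$ its start symbol. Divide the weight of each rule $A\to a$ by $\chi(a)$. By Lemma 2.2(b), the resulting word function $f$ approximates $\|\overline w\|$.

Both proofs have a parameter $L\to\infty$ and use words of length polynomial in $L$. We write $X\lesssim Y$ if $X\le e^{o(L)}Y$ uniformly, and $X\approx Y$ if this holds in both directions. Then
$$f(w)\approx\|\overline w\|.\tag{1}$$

A *node* is an interior node of a derivation tree, and its *span* is the interval of the word below it. Two spans are nested or disjoint, and a span determines its node.

Let $I_A(x)$ be the total weight of the trees with root $A$ and yield $x$. Let $O_{A,B}(u,v)$ be the total weight of those with root $A$ and yield $uBv$. Gluing trees gives
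$$O_{S,A}(u,v)\,I_A(x)\le f(uxv),\tag{2}$$
and similar inequalities for more pieces. Completing a piece in a fixed way and applying (1), we obtain
$$I_A(x)\lesssim\|\overline x\|,\qquad O_{A,B}(u,v)\lesssim\|\overline u\|\,\|\overline v\|.\tag{3}$$

A single tree may carry an exponentially small part of $f(w)$. The next lemma lets us work with one tree nonetheless.

**Lemma 2.3 (Typical Trees).** *Let $m=(|V||w|^2)^3$. The word $w$ has a tree, called typical, with the following property. For any at most three of its nodes, the trees of $w$ that contain nodes with the same labels and spans have total weight at least $f(w)/2m$.*

*Proof.* There are at most $m$ triples of labelled spans, repetitions allowed. Call a triple light if the trees containing it have total weight below $f(w)/2m$. The trees containing a light triple weigh at most $f(w)/2$ in total, so some tree contains none. □

## 3 Context-Free OOMs Have Virtually Free Groups

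Assume throughout this section that $\Gamma$ is not virtually free. We first construct a word of value $1$ whose derivations can usually be altered, at little cost, to give another value. We then place this word where such an alteration makes the norm collapse.

### 3.1 Probes and Faults

Call a non-terminal *rigid* if all the words it derives have the same value. Let $\kappa\ge1$ be an integer bounding $|g|$ for the values $g$ of rigid non-terminals.

For $A,B\in V$, define a partial function on $\Gamma$ as follows. It sends $y$ to $x$ if $x$ is the only element for which there is a derivation $A\Rightarrow^*uBv$ with $(\overline u,\overline v)=(x,y)$. Define another by exchanging left and right. Let $\mathcal F$ be the finite family of all these functions.

A finitely generated group is virtually free exactly when its Cayley graph is quasi-isometric to a tree (see Antolín, 2011). By the bottleneck criterion (Manning, 2005), a graph that is not quasi-isometric to a tree has the following property. For every $R$ there are a geodesic, a vertex $o$ on it, and a second path between its endpoints that stays at distance at least $R$ from $o$. Take $R=4\kappa$, and let $\ell$ be the resulting closed path.

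Define $\theta$ from the vertices of $\ell$ to the circle $\mathbb R/2R\mathbb Z$. At distance less than $R$ from $o$, it is the signed distance from $o$ along the geodesic. Elsewhere it equals $R$. This map is $1$-Lipschitz for the word metric, and it winds monotonically once around the circle as $\ell$ is traversed.

For $g\in\Gamma$, the *petal* $z_g$ is the word that follows a shortest path from $1$ to the translate $g\ell$, goes once around this *loop*, and returns the same way. We choose $g_1,\dots,g_{16}$ so that the following hold for every $i$.

* **(G1)** Loop $i$ is at distance greater than $\kappa$ from all other petals.
* **(G2)** If $x$ is a vertex of loop $i$, and $x',y,y'$ are vertices of other petals, then no function in $\mathcal F$ sends $y^{-1}y'$ to $x^{-1}x'$ or to $x'^{-1}x$.

To see that this is possible, pick the $g_i$ independently and uniformly from the ball of radius $m$. Each petal has $O(m)$ vertices. Given the other petals, the conditions for $i$ exclude $O(m^3)$ values of $g_i$. The ball grows exponentially, so the choice succeeds for large $m$.

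Put $z=z_{g_1}\cdots z_{g_{16}}$. A *probe* is a designated occurrence of $z^N$ in a word, and different probes are separated by at least one letter. Each position in a probe corresponds to a vertex of a petal.

**Lemma 3.1.** *If the span of a subtree lies in a probe and all its labels are rigid, then the span contains no full passage around a loop.*

*Proof.* Fix $i$. Transport $\theta$ to loop $i$, and give all other vertices of the petals the value it takes at the entry point $e$ of that loop.

Vertices at distance at most $\kappa$ then have images at distance at most $2\kappa$. The only case to check is that of $x$ off the loop and $x'$ on it. By (G1), $x$ lies on the shortest path leading to $e$. So $x$ is within $\kappa$ of $e$, and $x'$ is within $2\kappa$ of $e$.

Lift this circle map to a non-decreasing function of the position in the probe. It rises by $8\kappa$ on each passage around loop $i$. We claim that it rises by at most $2\kappa$ over the span of each node of the subtree. This is clear for single letters. For a larger node, induction places the rise in $[0,4\kappa]$, and rigidity places it within $2\kappa$ of $8\kappa\mathbb Z$. The claim follows. □

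**Definition 3.1 (Fault).** *A fault of a derivation tree in a probe $Q$ is one of the following.*

(i) *A node with span in $Q$ whose label is not rigid.*

(ii) *Two nested nodes with labels $A,B$ and spans $uxv,x$, where $u$ is a non-empty part of $Q$, and $v$ is empty or lies in another probe, such that $A\Rightarrow^*u'Bv'$ for some words with $\overline{u'}\ne\overline u$ and $\overline{v'}=\overline v$. The mirror image also counts.*

A fault lets us replace a piece of the tree so that the value of $Q$ changes from $1$ to some $s\ne1$, called its *effect*. Outside $Q$, at most one factor is replaced, and by a word of equal value.

Factors of powers of $z$ take only finitely many values. Fix one replacement for each combination of labels and values. All effects then lie in a finite set $H\subset\Gamma\setminus\{1\}$ that depends neither on $N$ nor on the surrounding word. Enlarge $H$ if necessary so that $h=|H|\ge2$.

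**Lemma 3.2.** *Suppose at most $t$ letters of a word lie outside its probes, and $N\ge6t+12$. In every derivation tree of the word, fewer than a quarter of the probes have no fault.*

*Proof.* Let $Q$ have no fault. The lowest node containing $Q$ splits it into two parts. By symmetry, suppose the right part is at least as long as the left. Follow the path from the right child down to the last letter of $Q$.

The left ends of the spans on this path advance through $Q$. Each jump is the span of a subtree inside $Q$, all of whose labels are rigid. By Lemma 3.1 no passage around a loop is jumped over. Hence, for at least $N/2-2$ copies of $z$ in $Q$, the path has nodes $\nu_1,\dots,\nu_{16}$ whose left ends lie on the respective loops of that copy.

For each such copy, consider the interval between the right ends of $\nu_{16}$ and $\nu_1$. These intervals are disjoint and lie to the right of $Q$. Discard those that contain a letter outside the probes. At least $N/2-2-t\ge N/3$ remain, and each is empty or lies in a single probe.

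Fix a remaining copy and $i<j$. Write the spans of $\nu_i,\nu_j$ as $uxv,x$. As there is no fault, a function in $\mathcal F$ sends $\overline v$ to $\overline u$. Apply (G2) to $i$ and to $j$. It shows that $v$ is non-empty, with one end inside an occurrence of petal $i$ and the other inside an occurrence of petal $j$. This holds for every pair of indices, so the right end of $\nu_i$ must lie in an occurrence of petal $i$.

But the right ends move leftwards as $i$ increases. Hence at least $14$ complete petals lie between those of $\nu_{i+1}$ and $\nu_i$, and the interval contains at least $210$ complete petals. Charge them to $Q$. In total, $Q$ is charged at least $70N$ petals.

No petal is charged to two probes. Indeed, take a letter of a charged petal, and its lowest ancestor whose span is not contained in the letter's own probe. This ancestor lies on the path between $\nu_1$ and $\nu_{16}$, so its far end is in $Q$. Thus the letter determines $Q$.

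Each probe has only $16N$ petals, so the fraction of probes without a fault is at most $16/70<1/4$. □

### 3.2 The Interchange Argument

**Theorem 3.3.** *If a WCFG approximates $p$, then $\Gamma$ is virtually free.*

*Proof.* Suppose not, and take $z$ and $H$ as above. Apply Lemma 2.2(c) to the inverses of the elements of $H$. The matrices $M_s=\gamma^{-L}s^{-1}\gamma^L$ then satisfy $\|M_s\|\ge ce^{\delta L}$.

*Digits.* Restrict $L$ to a subsequence along which each $M_s/\|M_s\|$ has a limit $\widehat M_s$. By strong irreducibility, choose $r'$ and then $r$ in $\Gamma$ with $\eta r\widehat M_sr'\xi\ne0$ for all $s\in H$. Spell $\gamma,r,r'$ and each $s$ by fixed words, and define the *digits*
$$D_s=\gamma^L\,r\,\gamma^{-L}\,s^{-1}\,\gamma^L\,r'.$$
With $\mu_s=\Lambda^L\|M_s\|$, we have
$$\overline{D_s}=\mu_s\big(\xi\eta_s+O(e^{-\delta L})\big),$$
where the functionals $\eta_s=\eta rM_sr'/\|M_s\|$ are bounded and $|\eta_s\xi|\ge c$ for large $L$.

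Put $n=\lfloor\sqrt L\rfloor$. The norm of a product of $2n$ digits, divided by the product of their $\mu_s$, lies between $c^n-C^ne^{-\delta L}$ and $C^n$. So this ratio is $\approx1$. If the factor $s^{-1}$ of one digit is cancelled, that digit takes the value $\gamma^Lrr'$, of norm $O(\Lambda^L)$. Thus, if $g$ is a product of $2n$ digits and $g^*$ results from one such cancellation,
$$\|g^*\|\lesssim e^{-\delta L}\|g\|.\tag{4}$$

*Test words.* For $a\in H^n$, put $D(a)=D_{a_1}\cdots D_{a_n}$. Obtain $D'(a)$ by inserting a probe just before the factor $s^{-1}$ of each digit, and $D''(a)$ by inserting it just after. For $a,b\in H^n$, define
$$W(a,b)=D(a)\ \underbrace{D'(b)\,D(b)^{-1}}_{E^+(b)}\ \underbrace{D(a)^{-1}D''(a)}_{E^-(a)}\ D(b).$$
Both excursions $E^\pm$ have value $1$. There are $2n$ probes and at most $t=O(nL)$ other letters. We take $N=6t+12$, so that $|W(a,b)|=O(L^2)$.

Fix a typical tree for each $W(a,b)$. Let $\nu$ be a minimal node whose span contains a whole excursion. It cannot contain both, since one of its children would then contain one.

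Suppose that $\nu$ contains $E^+$ for at least half of the pairs $(a,b)$. The other case is treated at the end. The span of $\nu$ then consists of a suffix of $D(a)$, the word $E^+(b)$, and a prefix of $E^-(a)$. By the pigeonhole principle we can fix $a$, this suffix and prefix, and the label $A$ of $\nu$, so that the set $\mathcal B$ of matching $b$ satisfies
$$|\mathcal B|\ge h^n/L^{O(1)}.\tag{5}$$

For $b\in\mathcal B$, write $W(a,b)=u\,x_b\,v_b$, where $x_b$ is the span of $\nu$. Put $g_b=\overline{W(a,b)}$, $I_b=I_A(x_b)$ and $O_b=O_{S,A}(u,v_b)$. Typicality gives $O_bI_b\gtrsim\|g_b\|$. All the $x_b$ have the same value, so (1) and (2) give $O_bI_{b'}\lesssim\|g_b\|$. Therefore
$$I_b\approx I_{b'}\qquad(b,b'\in\mathcal B).\tag{6}$$

*Claim.* Let $L$ be large and $b\in\mathcal B$. If the $j$-th probe of $E^+(b)$ has a fault with effect $s$, then no $b'\in\mathcal B$ begins with $b_1,\dots,b_{j-1},s$.

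The nodes of the fault have an end strictly inside the span of $\nu$, so they are descendants of $\nu$. Consider the trees that share these nodes and $\nu$. Their total weight factors as $O_bJJ'$, where $J'$ is the total weight of the piece to be replaced and $J$ is that of the remaining pieces below $\nu$.

Typicality gives $O_bJJ'\gtrsim f(W(a,b))\ge O_bI_b$, and (3) gives $J'\lesssim1$. Hence $J\gtrsim I_b$. The replacement comes from a fixed finite list, so it turns $x_b$ into a word $x^*$ with $I_A(x^*)\gtrsim I_b$. If $b'$ existed, (2) and (6) would give
$$f(u\,x^*v_{b'})\gtrsim O_{b'}I_{b'}\gtrsim\|g_{b'}\|.$$

Let $P$ be the value of $D_{b_1}\cdots D_{b_{j-1}}\gamma^Lr\gamma^{-L}$. The word $ux^*v_{b'}$ has value
$$\overline{D(a)}\;PsP^{-1}\;\overline{D(b')}.$$
This is $g_{b'}$ with the factor $s^{-1}$ cancelled in the $j$-th digit of $b'$. That contradicts (1) and (4), and proves the claim.

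*Counting.* By Lemma 3.2, more than $n/2$ probes of each $E^+(b)$ have a fault. In the tree of prefixes of $\mathcal B$, every path from the root to a leaf therefore meets at least $n/2$ vertices with at most $h-1$ children. A descent that picks children uniformly at random reaches each leaf with probability at least $h^{-n}(1-1/h)^{-n/2}$. Hence
$$|\mathcal B|\le h^n(1-1/h)^{n/2},$$
which contradicts (5).

If $\nu$ contains $E^-$ for at least half of the pairs, fix $b$ and vary $a$ instead. A fault now changes the value of $E^-(a)$ to $P^{-1}sP$, where $P$ is the value of $\gamma^Lr'D_{a_{j+1}}\cdots D_{a_n}$. This excludes every $a'$ ending in $s,a_{j+1},\dots,a_n$, and the same count applies to the tree of suffixes. □

## 4 Context-Free OOMs Have Discrete Groups

A free group of matrices need not be discrete, so a second argument is required. The idea is that three separately derived pieces of a word cannot certify that their product differs slightly from the identity.

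Let $\mathrm{Aff}$ be the group of pairs $(a,b)$ with $a>0$ and product $(a_1,b_1)(a_2,b_2)=(a_1a_2,\,b_1+a_1b_2)$. We give it the measure $da\,db$ and put $u_t=(1,t)$.

**Lemma 4.1.** *Let $X,Y,Z$ be measurable subsets of a fixed compact subset of $\mathrm{Aff}$. Let $J(t)$ be the measure of the set of $(x,y)\in X\times Y$ with $xyz=u_t$ for some $z\in Z$. Then $|J(t)-J(0)|\le C|t|^{1/2}$, where $C$ depends only on the compact set.*

*Proof.* Let $\widehat X,\widehat Y,\widehat Z$ be the Fourier transforms in $b$ of the indicator functions of $X,Y,Z^{-1}$. The condition on $(x,y)$ says that $(a_1a_2,\,b_1+a_1b_2-t)\in Z^{-1}$. By Parseval's identity,
$$J(t)=\iiint\widehat X(a_1,\alpha)\,\widehat Y(a_2,a_1\alpha)\,\overline{\widehat Z(a_1a_2,\alpha)}\,e^{2\pi i\alpha t}\,d\alpha\,da_1\,da_2.$$

Use $|e^{2\pi i\alpha t}-1|\le C|\alpha t|^{1/2}$, and substitute $\beta=a_1\alpha$ and $\zeta=a_1a_2\alpha$. The Jacobian is $a_1\alpha^2$, and $|\alpha|,|\beta|,|\zeta|$ are comparable on the support. We obtain
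$$|J(t)-J(0)|\le C|t|^{1/2}\iiint
\frac{|\widehat X(\beta/\alpha,\alpha)|}{|\alpha|^{1/2}}\,
\frac{|\widehat Y(\zeta/\beta,\beta)|}{|\beta|^{1/2}}\,
\frac{|\widehat Z(\zeta/\alpha,\alpha)|}{|\alpha|^{1/2}}\,d\alpha\,d\beta\,d\zeta.$$

Each factor depends on a different pair of variables. Two applications of the Cauchy–Schwarz inequality bound the integral by the product of their $L^2(\mathbb R^2)$ norms. By Plancherel's theorem, the squares of these norms are the measures of $X$, $Y$ and $Z^{-1}$. □

**Theorem 4.2.** *If a WCFG approximates $p$, then $\Gamma$ is discrete.*

*Proof.* Suppose not. The identity component $G$ of the closure of $\Gamma$ is then a non-trivial Lie group, and $\Gamma\cap G$ is dense in it. Its Lie algebra is normalized by $\Gamma$, so it is an ideal in the Lie algebra of the Zariski closure. By Lemma 2.2(d), $G$ is semisimple.

The group $G$ is not compact, because Lemma 2.2(a) and (c) give each $s\in G\setminus\{1\}$ unbounded conjugates in $G$. Its Lie algebra therefore contains $\mathfrak{sl}_2(\mathbb R)$. This gives a continuous homomorphism $\pi:\mathrm{Aff}\to G$ with $\pi(u_t)=\exp(tE)$, where $E\ne0$ is nilpotent.

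We use two known facts about a connected semisimple Lie group. First, every dense subgroup contains a finitely generated dense subgroup (Breuillard and Gelander, 2003). Second, given a finite symmetric set that generates a dense subgroup, each element of a fixed compact set is within $\epsilon$ of a word of length polynomial in $\log(1/\epsilon)$. This is the existence part of the Solovay–Kitaev theorem (Kuperberg, 2023, Theorem 1.2).

So each $x$ in a large fixed compact subset of $\mathrm{Aff}$ has a non-empty word $[x]$ of length $L^{O(1)}$ whose value is within $e^{-L^2}$ of $\pi(x)$. We choose $[x]$ to be piecewise constant in $x$. With $\Delta=(e,1)u_{-1/e}=(e,0)$, put
$$W(x_1,\dots,x_{10})=[\Delta]^{2L}\,[x_1]\cdots[x_{10}]\,[\Delta]^{-2L}.$$
If $x_1\cdots x_{10}=u_t$, the value of this word is $\exp(e^{2L}tE)+o(1)$, since the errors are magnified by at most $e^{O(L)}$. By (1),
$$f(W)\gtrsim e^L\ \text{ if } t=e^{-L},\qquad f(W)\lesssim1\ \text{ if } t=0.\tag{7}$$

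Take $t=e^{-L}$. Choose $x_1,\dots,x_9$ independently and uniformly in $[1,2]\times[0,1]$, and determine $x_{10}$ by $x_1\cdots x_{10}=u_t$. Call the words $[x_i]$ *blocks*, and fix a typical tree for each resulting word.

Let $\nu_1$ be a minimal node containing four whole blocks. It contains at most seven and meets at most nine. Let $\nu_2$ be a minimal descendant of $\nu_1$ containing a whole block. It meets at most three. We can therefore select three blocks: one disjoint from $\nu_1$, one inside $\nu_1$ but disjoint from $\nu_2$, and one inside $\nu_2$.

Let $A,B$ be the labels of the two nodes. The three pieces of the word have weights of the forms $O_{S,A}$, $O_{A,B}$ and $I_B$, and their product is $\gtrsim e^L$ by typicality. Record the following data:

* the labels $A,B$ and the indices of the selected blocks;
* the four ends of the spans, each as a boundary between factors of $W$ or as an offset in an unselected factor;
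* the integer parts of the logarithms of the three weights.

These logarithms are $O(|W|)$ in absolute value, so there are $L^{O(1)}$ possible records. One record has probability at least $L^{-O(1)}$.

Any nine of the $x_i$ parametrize the solutions of $x_1\cdots x_{10}=u_t$, and the changes of coordinates have bounded Jacobians on compact sets. By Fubini's theorem we can therefore fix the seven unselected $x_i$ so that this record occurs on a set of measure at least $L^{-O(1)}$ in the first two selected coordinates.

Each of the three weights now depends on just one selected coordinate. Let $X,Y,Z$ be the sets of values of these coordinates, in order, for which the corresponding weight has its recorded size. Gluing shows that $f(W)\gtrsim e^L$ for *every* triple in $X\times Y\times Z$.

Absorb the seven fixed elements into $X,Y,Z$ by left and right translations, which change measures by bounded factors. In the notation of Lemma 4.1, we have $J(e^{-L})\ge L^{-O(1)}$, and hence $J(0)>0$ for large $L$. Some triple thus gives $x_1\cdots x_{10}=1$ and $f(W)\gtrsim e^L$, contradicting (7). □

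Theorems 3.3 and 4.2 prove part 1 of the Main Theorem.

## 5 From Virtually Free Groups to Grammars

Suppose now that $\Gamma$ is discrete and has a free subgroup $F$ of finite index. Let $T\ni1$ be a set of representatives of the cosets $Ft$. Let $X$ consist of a basis of $F$ and its inverses. We identify the elements of $F$ with reduced words over $X$.

### 5.1 Cone Systems

A single invariant polyhedral cone cannot exist. We use several cones to handle reduced words, and leave cancellation to the recursion of the grammar.

**Definition 5.1 (Cone System).** *A cone system is a family of polyhedral cones $C_y$, indexed by the reduced words of some length $m\geq1$, such that*

* **(C1)** *$yC_{y'}\subset C_y$ whenever $yy'$ is reduced;*
* **(C2)** *$\sigma\ge0$ on each $C_y$;*
* **(C3)** *$yrt\omega\in C_y$ whenever $yr$ is reduced, $|r|\ge m$ and $t\in T$.*

**Lemma 5.1.** *If a cone system exists, then $p$ is context-free.*

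*Proof.* Let the columns of a matrix $E_y$ generate $C_y$. There are non-negative matrices $M_{y,y'}$ and vectors $e_{y,r,t}$ with $yE_{y'}=E_yM_{y,y'}$ and $yrt\omega=E_ye_{y,r,t}$.

A reduced word $g$ of length at least $2m$ factors uniquely as $y_1\cdots y_kr$ with $|y_i|=m$ and $m\le|r|<2m$. Then
$$\varphi(gt)=(\sigma E_{y_1})\,M_{y_1,y_2}\cdots M_{y_{k-1},y_k}\,e_{y_k,r,t},$$
and all entries on the right are non-negative. Add the finitely many shorter words separately. For each $t$ we obtain a right-linear *WCFG* that gives weight $\varphi(gt)$ to each reduced word $g$, and weight $0$ to all other words.

An arbitrary word over $X$ is a walk in the Cayley tree of $F$. It factors uniquely as $w_0x_1w_1\cdots x_kw_k$, where $x_1\cdots x_k$ is its reduced form and $x_i$ is the last crossing of the corresponding edge. Here $w_0$ is any closed walk, and $w_i$ is any closed walk avoiding the edge just crossed. These walks are generated unambiguously by the rules
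$$Z\to\varepsilon\mid yZ_yy^{-1}Z\quad(y\in X),\qquad Z_x\to\varepsilon\mid yZ_yy^{-1}Z_x\quad(y\ne x^{-1}),$$
to which we give weight $1$. In the right-linear grammar, put $Z$ in front of the start symbol and replace each terminal $x$ by $xZ_x$. Every word representing $g$ now has weight $\varphi(gt)$.

Finally, for $t\in T$ and $a\in\Sigma$, write $t\overline a=g_{t,a}t'$ with $g_{t,a}\in F$ and $t'\in T$. This defines a deterministic transducer with state set $T$ and initial state $1$. On input $w$ it outputs a word for $g$ and stops in state $t$, where $\overline w=gt$. Weighted grammars are closed under composition with such transducers, by the usual product construction (Kuich and Salomaa, 1986). Hence $w\mapsto\varphi(\overline w)$ has a *WCFG*. Attaching the factor $\chi(a)$ to each terminal $a$ gives $p$. □

### 5.2 Dominated OOMs

**Theorem 5.2.** *If the OOM is dominated and $\Gamma$ is virtually free, then $p$ is context-free.*

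*Proof.* Domination also holds for the word length of $F$. Let $gg'$ be reduced, with both factors long. By Bochi et al. (2019, Lemma 2.5), the longest axis of the image of the unit ball under $g'$ makes an angle bounded below with the hyperplane least expanded by $g$. Consequently
$$\|gg'\|\ge c\|g\|\,\|g'\|.\tag{8}$$

For a reduced word $y$ of length $m$, put $\xi_y=y\omega/\|y\|$ and $\eta_y=\sigma y/\varphi(y)$. By Lemma 2.2(b), both are bounded and $\sigma\xi_y\ge c$.

The matrix $y/\|y\|$ is within $O(e^{-\delta m})$ of a rank-one matrix $Y$, and such a matrix equals $(Y\omega)(\sigma Y)/(\sigma Y\omega)$. The denominator is bounded below, so
$$y=\|y\|\big(\xi_y\eta_y+O(e^{-\delta m})\big).\tag{9}$$
If $yr$ is reduced, $|r|\ge m$ and $t\in T$, then (8) gives
$$\eta_y\frac{rt\omega}{\|r\|}=\frac{\varphi(yrt)}{\varphi(y)\|r\|}\ge c_1,$$
with $c_1>0$ independent of large $m$. In particular, $\eta_y\xi_{y'}\ge c_1$ when $yy'$ is reduced.

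Let $C_y$ be the cone generated by the cube of radius $\epsilon$ about $\xi_y$. Choose $\epsilon$ independently of $m$, so small that $\sigma>0$ on all these cubes and $\eta_y\ge c_1/2$ on the cube about $\xi_{y'}$ whenever $yy'$ is reduced. This gives (C2).

Let $u$ lie in the cube about $\xi_{y'}$, or let $u=rt\omega/\|r\|$. By (9), $yu$ is a positive multiple of $\xi_y+O(e^{-\delta m})$. For large $m$ it lies in $C_y$, which gives (C1) and (C3). Lemma 5.1 completes the proof. □

### 5.3 Three-Dimensional OOMs

Without domination there may be no contraction to spare, and the cones must fit exactly. We first locate $\omega$ and $\sigma$. Let $K^*$ be the cone of functionals that are non-negative on $K$.

**Lemma 5.3.** *Every non-zero $F$-invariant convex cone in $K$ contains $\Gamma\omega$. Every non-zero $F$-invariant convex cone in $K^*$ contains $\sigma$.*

*Proof.* Each proximal element of $\Gamma$ has a leading eigenvector in $K$. Let $K_0$ be the closed convex cone generated by these vectors. It is $\Gamma$-invariant.

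A cone $U\subset K$ as in the statement spans the space. Each proximal element has a power in $F$, and iterating this power on a suitable vector of $U$ shows that the closure of $U$ contains its leading eigenvector. So $U$ contains the interior of $K_0$, and it suffices to show that $\omega$ is interior to $K_0$.

If a $\Gamma$-invariant convex cone contains a non-zero vector $u$ fixed by $\tau_\Sigma$, then $u$ is interior to it. Indeed, $u=\sum_{|w|=n}\tau_wu$ shows that the cone contains all the vectors $u\pm\tau_wu$, and the $\tau_wu$ span.

Now $\tau_\Sigma$ preserves the compact convex set $K_0\cap\{\sigma=1\}$, so it has a fixed point $u_0$ there. Take the largest $s$ with $\omega-su_0\in K$. This vector is fixed by $\tau_\Sigma$ and is not interior to $K$, so it is zero. Hence $\omega=u_0$ is interior to $K_0$.

In particular, $\omega$ is positive on $K^*\setminus\{0\}$. The same argument now applies in the dual space. □

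Let $d=3$, and let $\Omega$ be the bounded convex planar domain $\operatorname{int}K\cap\{\sigma=1\}$. Passing to a subgroup of finite index, assume that $F$ has determinant $1$. It acts projectively on $\Omega$, preserving orientation and the Hilbert metric. Being discrete and torsion-free, it acts properly and freely. It is non-abelian by strong irreducibility.

For $q\in\partial\Omega$, let $\beta_q\in K^*$ define the one-sided tangent at $q$ in the counterclockwise direction. This choice is $F$-equivariant up to positive scalars. The stabilizer of $q$ in $F$ thus preserves a full flag, so it is solvable and hence cyclic.

A *cap* is one of the two open parts into which a chord through the interior cuts $\Omega$.

**Lemma 5.4.** *The basis of $F$ can be chosen so that there are pairwise disjoint caps $D_x$, $x\in X$, with $x(\Omega\setminus\overline{D_{x^{-1}}})=D_x$.*

*Proof.* We first show that the powers of each $g\in F\setminus\{1\}$ converge to a point $g^+\in\partial\Omega$, uniformly on compact subsets of $\Omega$.

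Both $g$ and $g^{-1}$ preserve $K$, so the largest and smallest moduli of eigenvalues of $g$ are themselves eigenvalues. If they differ, all three eigenvalues are positive. If they agree, $g$ is unipotent, since its powers are unbounded. So $g^n/\|g^n\|$ converges. The limit has rank one unless $g$ is diagonalizable with a double top eigenvalue. In that case both spectral projections preserve $K$, so $K$ has exactly three extreme rays, which strong irreducibility excludes. A rank-one limit maps $K$ into $K$ and vanishes at no interior point. This proves the convergence.

The surface $\Omega/F$ has a finitely generated free fundamental group, so it has a compact core with non-empty boundary. Cut the interior of the core into a disc along disjoint essential arcs whose ends spiral towards the boundary. A lift of the disc is bounded by disjoint curves $e_x$, paired by $xe_{x^{-1}}=e_x$. The pairings form a basis of $F$ together with its inverses.

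Each end of $e_x$ follows a lifted boundary line. It therefore converges to $g^+$ for a generator $g$ of the stabilizer of that line. The two ends follow different lines, whose stabilizers generate a non-cyclic group, so the two limit points differ.

Thus $e_x$ separates $\Omega$. Let $I_x$ be the closed arc of $\partial\Omega$ on the side away from the disc. These arcs have disjoint interiors, and $x$ maps $\partial\Omega\setminus\operatorname{int}I_{x^{-1}}$ onto $I_x$.

No $I_x$ is a straight segment. Otherwise $\partial\Omega\setminus\operatorname{int}I_{x^{-1}}$ would be straight. For $y\ne x^{\pm1}$ it contains $I_y$, which contains $yI_{x^{-1}}$, so $I_{x^{-1}}$ would be straight as well. Then $\partial\Omega$ would consist of two segments, which is impossible.

So the chord joining the ends of $I_x$ passes through $\Omega$. Let $D_x$ be the cap between this chord and $I_x$. □

**Theorem 5.5.** *If $d=3$ and $\Gamma$ is discrete and virtually free, then $p$ is context-free.*

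*Proof.* Let $D$ be a cap whose chord has ends $q,q'$. Let $\alpha$ be a functional that vanishes on the chord and is positive on $D$. Define the polyhedral cone
$$C(D)=\{u:\ \alpha u\ge0,\ \beta_qu\ge0,\ \beta_{q'}u\ge0\}.$$
It contains $\overline D$, and $gC(D)=C(gD)$ for $g\in F$. We need the following observation.

$(*)$ *If a functional $\eta$ is non-negative at $q$ and $q'$, and vanishes at some $v\in K$ with $\alpha v<0$, then $\eta\ge0$ on $C(D)$.*

To see this, take $u\in C(D)$. The vector $(\alpha u)v-(\alpha v)u$ lies in $\ker\alpha$, and $\beta_q,\beta_{q'}$ are non-negative on it. It is therefore a non-negative combination of $q$ and $q'$. Applying $\eta$ gives $\eta u\ge0$.

By $(*)$, we have $\beta_v\ge0$ on $C(D)$ for every $v\in\partial\Omega$ with $\alpha v\le0$. If $D\subsetneq D'$, this covers both tangents that define $C(D')$. For the chord functional of $D'$, apply $(*)$ at the midpoint of its chord. Hence $C(D)\subset C(D')$, and Lemma 5.4 gives
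$$xC(D_{x'})\subset C(D_x)\qquad(x'\ne x^{-1}).\tag{10}$$

For a reduced word $y=x_1\cdots x_m$, put $C_y=x_1\cdots x_{m-1}C(D_{x_m})$. By (10), condition (C1) holds for every $m$.

Consider the functionals in $K^*$ that are non-negative on $C_y$ for all but finitely many reduced words $y$. They form a convex cone. It is $F$-invariant, since $gC_y=C_{gy}$ for fixed $g$ and long $y$. If $q$ is an end of the chord of one of the caps, then $\beta_q\geq0$ on every $C(D_x)$, and hence on every $C_y$. So this cone is non-zero, and it contains $\sigma$ by Lemma 5.3. Thus (C2) holds for large $m$.

Similarly, consider the $u\in K$ such that $ru\in C(D_{r_1})$ for all but finitely many reduced words $r$, where $r_1$ is the first letter of $r$. They form an $F$-invariant convex cone. By Lemma 5.4 and (10), it contains each point of $\Omega$ that lies in no $D_x$. By Lemma 5.3 it contains $t\omega$ for all $t\in T$. Together with (10), this gives (C3) for large $m$, and Lemma 5.1 applies. □

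Theorems 5.2 and 5.5 prove part 2 of the Main Theorem.

### 5.4 Examples

Let $\Sigma=\{a,a^{-1},b,b^{-1}\}$ and $t>0$. Put
$$A_{a^{\pm1}}=\begin{pmatrix}1&\pm t\\0&1\end{pmatrix},\qquad A_{b^{\pm1}}=\begin{pmatrix}1&0\\\pm t&1\end{pmatrix},\qquad p_t(w)=\frac{\operatorname{tr}(A_wA_w^{\mathsf T})}{2\,(4+2t^2)^{|w|}}.$$

**Corollary.** *The process $p_t$ is a three-dimensional OOM and is never an HMM. It is context-free if and only if $t\ge2$ or $t=2\cos(\pi/q)$ for an integer $q\ge3$. For every other $t$, no WCFG approximates it.*

*Proof.* The identities $\sum_xA_xA_x^{\mathsf T}=\sum_xA_x^{\mathsf T}A_x=(4+2t^2)I$ show that $p_t$ is stationary. Its operators are the maps $Y\mapsto A_xYA_x^{\mathsf T}/(4+2t^2)$ on symmetric $2\times2$ matrices. The $A_x$ generate a Zariski dense subgroup of $SL_2(\mathbb R)$, so this *OOM* is minimal and strongly irreducible.

Viewed in $PSL_2(\mathbb R)$, its operator group has index at most two in the group generated by $\zeta\mapsto\zeta+t$ and $\zeta\mapsto-1/\zeta$. By Hecke (1936), that group is discrete exactly for the listed values of $t$. It is then a free product of two cyclic groups, and hence virtually free. The Main Theorem applies. □

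*Example.* The fundamental group of a closed orientable hyperbolic surface acts on symmetric matrices in the same way. To obtain a stationary *OOM*, scale a symmetric generating set so that $\tau_\Sigma$ has spectral radius $1$, and take its Perron eigenvectors as $\sigma$ and $\omega$. Every operator $\tau_w$ has only positive eigenvalues, so no word behaves like the probability clock. Yet no *WCFG* approximates this process, because the group is not virtually free.

## 6 Conclusion and Future Work

For reversible, strongly irreducible *OOM*s, recursion can replace negative weights only if the operator group is discrete and virtually free. In dimension three, and for dominated models in any dimension, these conditions are also sufficient. In those cases there is a sharp alternative: either a grammar generates the process exactly, or no grammar comes within a polynomial factor of it.

Two cases are not settled here. For undominated models of dimension at least four we have proved only necessity. Geometrically infinite free subgroups of $SL_2(\mathbb C)$, acting on Hermitian matrices, are a natural test case. For *OOM*s that are not reversible, it remains to find the property of the operator semigroup that takes the place of virtual freeness.
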